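# Diffusion State Distance at Every Walk Length: Lower Bounds of Optimal Order on Graphs and a Convergence Criterion for Countable Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion state distance (DSD) compares two vertices by the $L_1$ distance between the expected visit counts of $k$-step random walks. It is known to be a metric, apart from periodic exceptions, and to converge as $k\to\infty$ on finite ergodic chains. We strengthen both results. For simple random walk on a connected simple graph with $n\ge3$ vertices, distinct vertices are at DSD at least 1 for every $k$, and lengthening the walks shrinks a distance by at most a factor $O(\sqrt{\log n})$. Up to the same factor, DSD dominates the shortest-path distance truncated at $2k+2$. The constant 1 and the order $\sqrt{\log n}$ are optimal. For a Markov chain on a countable set, we show that DSD converges in $[0,\infty]$ for all pairs of initial distributions if and only if no positive recurrent class is periodic. Under this condition we give a formula for the limit. It contains an additional term for mass that escapes to infinity.

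## Introduction

Shortest-path distance takes few values on a protein interaction network, so it distinguishes poorly between vertices. Cao et al. [1] proposed DSD as a replacement. They showed that its $k$-step version is a metric on a connected simple graph, that it converges when the walk is ergodic, and that the limit has a closed form. (The first statement needs $n\ge3$, since on a single edge the distance vanishes for odd $k$.)

Later work treated weighted and directed networks [2], lazy walks and $L_q$ norms [3], and cluster structure and fast computation [4]. The most general form of the three original statements that we know is due to Madras [5]. He proved convergence and the closed form for all finite irreducible aperiodic chains, and the metric property at fixed $k$ for countable chains outside a class of periodic exceptions. He left open whether DSD converges on countable chains. For irreducible aperiodic positive recurrent chains, convergence between vertices follows from a summability theorem of Pitman [6]. That theorem does not cover null recurrent, transient or reducible chains.

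Two gaps remain. The metric property says that a distance is nonzero, but gives no lower bound. The convergence results do not apply to simple random walk on any infinite connected graph. We close both gaps.

### Motivation

Later steps of the two walks can cancel the differences made by earlier steps. On a triangle, the distance falls from 2 at $k=0$ to 1 at $k=1$. On a directed cycle of even length $n$, the distance between opposite vertices falls from $n$ at $k=n/2-1$ to 0 at $k=n-1$. We determine how much cancellation an undirected graph allows, and when cancellation can prevent convergence.

### Definition of the Distance

Let $P$ be a stochastic matrix on a finite or countable set $V$. Distributions are row vectors, $e_u$ is the point mass at $u$, and $\|\cdot\|$ is the $\ell^1$ norm. For distributions $\mu,\nu$ put

$$He^{k}(\mu)=\sum_{t=0}^k\mu P^t,\qquad DSD^{k}(\mu,\nu)=\|He^{k}(\mu)-He^{k}(\nu)\|.$$

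We write $DSD^k(u,v)$ for $DSD^k(e_u,e_v)$, and $DSD$ for the limit as $k\to\infty$ when it exists. On a graph, $P$ is simple random walk and $d_u$ is the degree of $u$. In general, $\operatorname{dist}$ is shortest-path distance in the undirected graph of possible transitions.

### Characteristics of DSD

**Theorem 1.** Let $u\ne v$ be vertices of a connected simple graph with $n\ge3$ vertices. For all integers $0\le j\le k$:

(a) $DSD^k(u,v)\ge1$;

(b) $DSD^k(u,v)\ge \dfrac{DSD^j(u,v)}{190\sqrt{\ln n}}$;

(c) $DSD^k(u,v)\ge \dfrac{\min\{\operatorname{dist}(u,v),\,2k+2\}}{190\sqrt{\ln n}}$.

Equality occurs in (a). For every sufficiently large $n$, both (b) and (c) fail on some $n$-vertex graph if $190$ is replaced by $1/92$.

**Theorem 2.** For a Markov chain on a finite or countable set, the following are equivalent.

(i) $DSD^k(\mu,\nu)$ converges in $[0,\infty]$ for all distributions $\mu,\nu$.

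(ii) No positive recurrent class is periodic.

Condition (ii) holds on every infinite connected locally finite graph, bipartite or not, because the walk there is never positive recurrent.

For $h\in\ell^1$ the sequence $\|hP^k\|$ is nonincreasing. Call its limit $\eta(h)$.

**Theorem 3.** Assume (ii). Then $DSD(\mu,\nu)$ is finite if and only if the equation

$$h(I-P)=\mu-\nu \tag{1}$$

has a solution $h\in\ell^1$. In that case $He^k(\mu)-He^k(\nu)$ converges coordinatewise to a solution $g\in\ell^1$, and

$$DSD(\mu,\nu)=\|g\|+\eta(g)=\min\{\|h\|+\eta(h):\ h\in\ell^1\text{ solves (1)}\}.$$

On $V$, the limit is a metric with the value $\infty$ allowed, and $DSD(u,v)\ge\operatorname{dist}(u,v)$.

## Methods

### Notation

Put $\gamma=\mu-\nu$ and $g_K=\sum_{0\le t<K}\gamma P^t$, so that $DSD^k=\|g_{k+1}\|$. We use the contraction $\|aP\|\le\|a\|$ throughout. Telescoping gives

$$g_J(I-P)=\gamma(I-P^J),\qquad g_J(I-P^K)=g_K(I-P^J), \tag{2}$$

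$$K\gamma=g_K+\sum_{0\le J<K}g_J(I-P). \tag{3}$$

The first identity in (2) also underlies the proof of the metric property in [5]. If $h\in\ell^1$ solves (1), then

$$g_K=h-hP^K. \tag{4}$$

### Formal Properties of DSD

Lemmas 1–3 concern a fixed walk length. Lemmas 4 and 5 give convergence and the limit.

**Lemma 1.** On a connected simple graph with $n\ge3$ vertices, $DSD^k(u,v)\ge1$ for all $u\ne v$ and $k\ge0$.

**Proof.** For $k=0$ the distance is 2. Let $K=k+1\ge2$. The map $a\mapsto aP$ is self-adjoint for $\langle a,b\rangle=\sum_xa(x)b(x)/d_x$, with spectrum in $[-1,1]$. On this interval $1+\lambda+\dots+\lambda^{K-1}\ge1+\lambda$. Hence

$$\frac{g_K(u)}{d_u}-\frac{g_K(v)}{d_v}=\langle g_K,\gamma\rangle\ge\langle\gamma+\gamma P,\gamma\rangle=\frac1{d_u}+\frac1{d_v}-\frac{2\cdot\mathbf 1_{u\sim v}}{d_ud_v}.$$

The entries of $g_K$ sum to zero, so each has absolute value at most $\|g_K\|/2$. Therefore

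$$\|g_K\|\ge2-\frac{4\cdot\mathbf 1_{u\sim v}}{d_u+d_v}.$$

This suffices unless $u\sim v$ and $d_u+d_v\le3$. In that case, since $n\ge3$, we may assume $d_u=1$ and $d_v=2$. Then $h=e_u$ solves (1), and (4) gives $\|g_K\|=2(1-P^K(u,u))$. Finally $P^K(u,u)=P^{K-1}(u,v)/2\le1/2$. ∎

The next lemma is the main estimate. It says that the law of a reversible chain changes slowly along times of equal parity. In continuous time, a bound of this order follows from the $L^p$ analyticity theorem of Liskevich and Perelmuter [7]. We need it in discrete time with no laziness. The proof uses forward and backward increments, in the spirit of Lyons and Zheng [8], and an entropy inequality of Miclo [9] (Claim 2, which we reprove).

**Lemma 2.** Let $P$ be finite, irreducible and reversible with stationary distribution $\pi$. Let $L\ge1$ satisfy $\min_x\pi(x)\ge e^{-L}$. Put $\beta(t)=\max_x\|e_xP^t(I-P^2)\|$. Then for every integer $r\ge7L$,

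$$\beta(4r)\le 7\sqrt L/r.$$

**Proof.** The function $\beta$ is nonincreasing. Fix a state $x$ and a function $\varphi$ with $|\varphi|\le1$, and put $\varphi_t=P^t\varphi$. By duality, $\beta(t)$ is the maximum of $|\varphi_t(x)-\varphi_{t+2}(x)|$ over all such choices.

Let $(X_s)$ be the chain started at $x$, and let $f_s(y)=P^s(x,y)/\pi(y)$. Reversibility gives $f_{s+1}=Pf_s$. Write $\Gamma(\psi)=P(\psi^2)-(P\psi)^2$. For each $T$, the process $\varphi_{T-s}(X_s)$, $0\le s\le T$, is a martingale bounded by 1. The second moments of its increments therefore sum to at most 1:

$$\sum_{s=0}^{T-1}\mathbb E\,\Gamma(\varphi_{T-s-1})(X_s)\le1. \tag{5}$$

Put $Q=P^2$ and

$$\mathcal E_s=\tfrac12\sum_{y,z}\pi(y)Q(y,z)\left(\sqrt{f_s(y)}-\sqrt{f_s(z)}\right)^2.$$

**Claim 1.** $\beta(t)^2\le39/t$ for every integer $t\ge14L$.

**Claim 2.** $\sum_{s\ge0}\mathcal E_s\le L$.

We first deduce the lemma from the claims. Let $a=\varphi_{4r}(x)-\varphi_{4r+2}(x)$. For $0\le s<r$, put $F=f_{2s}$ and $\psi=\varphi_{4r-2s}$. By reversibility,

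$$a=\sum_y\pi(y)F(y)\,(I-Q)\psi(y)=\tfrac12\sum_{y,z}\pi(y)Q(y,z)(F(y)-F(z))(\psi(y)-\psi(z)).$$

Factor $F(y)-F(z)$ as a difference of squares and apply Cauchy–Schwarz. Since $(\sqrt{F(y)}+\sqrt{F(z)})^2\le2F(y)+2F(z)$, we get

$$a^2\le2\,\mathcal E_{2s}U_s,\qquad\text{where } U_s=\mathbb E\big(\psi(X_{2s+2})-\psi(X_{2s})\big)^2.$$

Conditioning on $X_{2s}$ gives

$$U_s=\mathbb E\big(\psi(X_{2s+2})-Q\psi(X_{2s})\big)^2+\mathbb E\big((I-Q)\psi(X_{2s})\big)^2.$$

The first terms are second moments of disjoint two-step increments of the martingale with $T=4r+2$, so their sum over $s$ is at most 1. Each second term is at most $\beta(2r)^2\le39/(2r)$, by Claim 1. Thus $\sum_{s<r}U_s\le21$. By Cauchy–Schwarz and Claim 2,

$$r|a|\le\sum_{s<r}\sqrt{2\mathcal E_{2s}U_s}\le\sqrt{42L}\le7\sqrt L.$$

*Proof of Claim 1.* Consider the martingale

$$Z_s=\varphi_{t-s}(X_s)-\varphi_{t-s+2}(X_s),\qquad0\le s\le t.$$

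It is bounded by 2, and we must show $Z_0^2\le39/t$. Call a step $s\in\{1,\dots,t\}$ *good* if $f_{s-1}(X_{s-1})\le4f_s(X_s)$, and *bad* otherwise. We show that $Z_s$ is small at good steps and that good steps are frequent.

Write $Z_s=A_s+B_s$, where

$$A_s=\varphi_{t-s}(X_s)-\varphi_{t-s+1}(X_{s-1}),\qquad B_s=\varphi_{t-s+1}(X_{s-1})-P\varphi_{t-s+1}(X_s).$$

By (5) with $T=t$, we have $\sum_s\mathbb EA_s^2\le1$. If $f_{s-1}(y)\le4f_s(z)$, then

$$\mathbb P(X_{s-1}=y,\,X_s=z)=\pi(z)P(z,y)f_{s-1}(y)\le4\,\mathbb P(X_s=z)P(z,y).$$

Hence $\mathbb E[B_s^2;\ s\text{ good}]\le4\,\mathbb E\,\Gamma(\varphi_{t-s+1})(X_s)$. By (5) with $T=t+2$, these terms sum to at most 4. Minkowski's inequality now gives

$$\sum_{s=1}^t\mathbb E[Z_s^2;\ s\text{ good}]\le(1+2)^2=9. \tag{6}$$

Let $\kappa$ be the number of bad steps. For a moment start the chain from $\pi$, keeping the same functions $f_s$. Given $X_s,\dots,X_t$, the state $X_{s-1}$ then has law $P(X_s,\cdot)$. So $f_{s-1}(X_{s-1})$ has conditional mean $f_s(X_s)$, and by Markov's inequality step $s$ is bad with conditional probability at most $1/4$. It follows that $\mathbb E_\pi3^\kappa\le(3/2)^t$. Since $\mathbb P_x\le\mathbb P_\pi/\pi(x)$ and $t\ge14L$,

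$$\mathbb P_x(\kappa>t/2)\le e^L(3/4)^{t/2}\le e^{L-t/7}\le e^{-t/14}\le\frac{21}{4t}. \tag{7}$$

Return to the chain started at $x$, and put $\ell=\lceil t/2\rceil$. For $1\le i\le\ell$ let $\tau_i$ be the $i$th good step, or $t$ if there are fewer than $i$ good steps. These are bounded stopping times, so $Z_0^2=(\mathbb EZ_{\tau_i})^2\le\mathbb EZ_{\tau_i}^2$. When $\kappa\le t/2$, they are distinct good steps. Averaging over $i$ and using (6) and (7),

$$Z_0^2\le\frac9\ell+4\,\mathbb P_x(\kappa>t/2)\le\frac{39}t.$$

*Proof of Claim 2.* A bounded random variable $Y\ge0$ satisfies

$$\operatorname{Var}\sqrt Y\le\mathbb E[Y\ln Y]-\mathbb EY\ln\mathbb EY. \tag{8}$$

Indeed, by homogeneity we may take $\mathbb EY=1$. Jensen's inequality for the measure $Y\,d\mathbb P$ then gives $\mathbb E[Y\ln Y]\ge-2\ln\mathbb E\sqrt Y\ge1-(\mathbb E\sqrt Y)^2$.

Let $H_s=\sum_y\pi(y)f_s(y)\ln f_s(y)\ge0$. Applying (8) to $f_s$ under each law $P(z,\cdot)$ gives

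$$\mathcal E_s=\sum_z\pi(z)\Big[Pf_s(z)-\big(P\sqrt{f_s}\,(z)\big)^2\Big]\le H_s-H_{s+1}.$$

The sum over $s$ is at most $H_0=\ln(1/\pi(x))\le L$. ∎

We now compare two walk lengths. The absorption step below follows the pattern of the strong converse inequalities of Ditzian and Ivanov [10].

**Lemma 3.** Under the hypotheses of Lemma 2, for all distributions $\mu,\nu$ and all $0\le j\le k$,

$$DSD^j(\mu,\nu)\le\sqrt L\,\big(4+130\,DSD^k(\mu,\nu)\big).$$

**Proof.** Put $K=k+1$, $D=\|g_K\|$ and $M=\max_{J\le K}\|g_J\|$. If $K\le\sqrt L$, then $M\le2K\le2\sqrt L$ and we are done.

Otherwise let $N=\lceil7\sqrt L\rceil\le8\sqrt L$ and $t=4NK$. Lemma 2 applies with $r=NK\ge7L$ and gives $\beta(t)\le1/K$. Put $\bar P=(I+P)/2$. For $J\le K$,

$$g_J=\tfrac12g_J(I-P)+g_J(I-P^t)\bar P+g_JP^t\bar P.$$

By (2), the first term has norm at most 2. Also by (2),

$$g_J(I-P^t)=g_K(I-P^J)\sum_{0\le i<4N}P^{iK},$$

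so the second term has norm at most $8ND$. The third has norm at most $K\|\gamma P^t\bar P\|$. Multiplying (3) by $P^t\bar P$ gives

$$K\|\gamma P^t\bar P\|\le D+\tfrac12\sum_{0\le i<K}\|g_iP^t(I-P^2)\|\le D+\tfrac12KM\beta(t)\le D+M/2.$$

Taking the maximum over $J$ yields $M\le2+(8N+1)D+M/2$. Hence $M\le4+130\sqrt L\,D$. ∎

For the next two lemmas, $V$ is finite or countable and condition (ii) holds. We use the classical limit theorem for Markov chains [11]. It says that $W(x,y)=\lim_kP^k(x,y)$ is zero if $y$ is transient or null recurrent. If $y$ lies in an aperiodic positive recurrent class $C$ with stationary distribution $\pi_C$, the limit is $\mathbb P_x(\text{the chain enters }C)\,\pi_C(y)$.

So under (ii) the matrix $W$ exists, is substochastic, and satisfies $WP=W=W^2$. By dominated convergence, $aP^k\to aW$ coordinatewise for each $a\in\ell^1$.

We also use the $\ell^1$ case of the Brezis–Lieb lemma [12]. If $a,r_K\in\ell^1$ and $r_K\to0$ coordinatewise, then

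$$\|a+r_K\|-\|r_K\|\to\|a\|. \tag{9}$$

This too is dominated convergence, since $\big||a(x)+r_K(x)|-|r_K(x)|\big|\le|a(x)|$.

The first half of the next proof is an $\ell^1$ analogue of Leonov's dichotomy for variances [13]. The second half is a case of a theorem of Lin and Sine [14], included for completeness.

**Lemma 4.** Assume (ii). If $\Lambda=\liminf_K\|g_K\|$ is finite, then (1) has a solution in $\ell^1$.

**Proof.** We have $g_K/K\to\gamma W$ coordinatewise, so $\Lambda<\infty$ forces $\gamma W=0$. Thus for fixed $J$, $g_JP^K\to0$ coordinatewise as $K\to\infty$. Fatou's lemma and (2) give

$$\|g_J\|\le\liminf_K\|g_J(I-P^K)\|=\liminf_K\|g_K(I-P^J)\|\le2\Lambda.$$

So the whole sequence $(g_J)$ is bounded.

Put $h_K=K^{-1}\sum_{J<K}g_J$. By (3), $h_K(I-P)=\gamma-g_K/K$. Pass to a subsequence along which $h_K$ converges coordinatewise. Its limit $h$ is in $\ell^1$ by Fatou's lemma. Let $r_K=h_K-h$ and $\varepsilon=\gamma-h(I-P)$. Then $r_KP=r_K-\varepsilon+g_K/K$. By (9), along the subsequence,

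$$\|r_K\|\ge\|r_KP\|\ge\|r_K-\varepsilon\|-2\Lambda/K=\|r_K\|+\|\varepsilon\|+o(1).$$

Hence $\varepsilon=0$. ∎

**Lemma 5.** Assume (ii), and let $h\in\ell^1$ solve (1). Then $g=h-hW$ solves (1), $g_K\to g$ coordinatewise, and

$$\lim_K\|g_K\|=\|g\|+\eta(g)\le\|h\|+\eta(h).$$

**Proof.** Since $WP=W$, the vector $g$ solves (1). Since $W^2=W$, we have $gW=0$, so $gP^K\to0$ coordinatewise. By (4), $g_K=g-gP^K$. This gives the coordinatewise limit, and (9) gives $\|g_K\|\to\|g\|+\eta(g)$. Applying (4) to $h$ gives $\|g_K\|\le\|h\|+\|hP^K\|$, which proves the inequality. ∎

## Results

### Finite Graphs

**Proof of Theorem 1.** Part (a) is Lemma 1, with equality on the triangle at $k=1$.

For (b), we have $\pi(x)\ge n^{-2}$, so Lemma 3 applies with $L=2\ln n$. Together with (a), it gives

$$DSD^j\le134\sqrt{2\ln n}\;DSD^k\le190\sqrt{\ln n}\;DSD^k.$$

If $2j<\operatorname{dist}(u,v)$, then $He^j(e_u)$ and $He^j(e_v)$ have disjoint supports, so $DSD^j(u,v)=2j+2$. Taking $j=\min\{k,\lceil\operatorname{dist}(u,v)/2\rceil-1\}$ in (b) proves (c).

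It remains to show that the order $\sqrt{\ln n}$ is needed. We use a graph on which the walk drifts steadily, and attach $u$ and $v$ along it in two interleaved periodic patterns. After the walks drift through one period, their visit counts nearly agree.

*The graph.* Let $n\ge2^{185}$, and put

$$m=\left\lfloor\sqrt{(\log_2n)/185}\right\rfloor,\qquad k=20m,\qquad T=12m,\qquad R=T^2+2k\le184m^2.$$

Take layers $V_0,\dots,V_R$ with $|V_i|=2^i$ for $i<R$, and two further vertices $u,v$. Choose $|V_R|\ge1$ so that there are $n$ vertices in all. Join consecutive layers completely. For each index

$$i=k+aT+b,\qquad0\le a<T,\quad0\le b<3m,$$

join $u$ to one vertex of $V_i$ and $v$ to one vertex of $V_{i+6m}$.

A layer attached to $u$ and a layer attached to $v$ have indices at least $3m+1$ apart. So $\operatorname{dist}(u,v)\ge3m+3$. With $j=\lceil(3m+3)/2\rceil-1\le k$, the numerators in (b) and (c) are both at least $3m+3\ge\frac14\sqrt{\ln n}$. It therefore suffices to prove $DSD^k(u,v)<23$.

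*Reduction to a walk on the integers.* Modify both walks so that, after the first step, they ignore the edges at $u$ and $v$. From a vertex in a layer, the true walk uses such an edge with probability at most $2^{-k}$. By coupling, the modification changes $DSD^k$ by at most $4k^22^{-k}<1$.

At times $1,\dots,k$ the modified walks lie in layers $1,\dots,R-2$. There the layer index rises with probability $4/5$ and falls with probability $1/5$. From time 2 on, the position is uniform within its layer.

Encode finitely supported signed measures on $\mathbb Z$ as Laurent polynomials in $z$. The $\ell^1$ norm of the coefficients is submultiplicative. The step law is $p=(4z+z^{-1})/5$, and the difference of the two layer laws at time 1 is

$$\delta=z^k(1-z^{6m})\cdot\frac1{3m}\sum_{0\le b<3m}z^b\cdot\frac1T\sum_{0\le a<T}z^{aT}.$$

Put $w=\delta\sum_{0\le t<k}p^t$. Times 0 and 1 contribute at most 4 to the distance. Times $2,\dots,k$ together contribute at most $\|w-\delta\|\le\|w\|+2$. Hence

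$$DSD^k(u,v)<7+\|w\|. \tag{10}$$

*The cancellation.* The product form of $\delta$ gives

$$\|(1-z)\delta\|\le\frac4{3m},\qquad\Big\|\delta\,\frac{1-z^T}{1-z}\Big\|\le6m\cdot\frac2T=1. \tag{11}$$

For every integer $y$,

$$z^y=1+y(z-1)+(1-z)^2C_y,$$

where $C_y=\sum_{i=0}^{y-2}(y-1-i)z^i$ for $y\ge0$ and $C_y=\sum_{i=1}^{|y|}(|y|+1-i)z^{-i}$ for $y<0$. In both cases $\|C_y\|=y(y-1)/2$.

A sum of $k$ independent steps with law $p$ has mean $3k/5=T$ and variance $16k/25=64m/5$. Write it as $T+Y$ and average the last identity over $y=Y$. This gives

$$p^k=z^T+(1-z)^2C,\qquad\|C\|\le32m/5.$$

Since $1-p=(1-z)(4-z^{-1})/5$, we obtain

$$w\,\frac{4-z^{-1}}5=\delta\,\frac{1-p^k}{1-z}=\delta\,\frac{1-z^T}{1-z}-(1-z)\delta C.$$

The left side has norm at least $\frac35\|w\|$. By (11), the right side has norm at most $1+128/15$. So $\|w\|\le143/9<16$, and (10) finishes the proof. ∎

Theorem 1 also shows that stopping the walks at a fixed time is comparable to stopping them at a geometric time, as in random walk with restart.

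**Corollary 1.** In the setting of Theorem 1, let $\theta=k/(k+1)$ and $\rho=\sum_{t\ge0}\theta^t(e_u-e_v)P^t$. Then

$$\frac{\|\rho\|}{380\sqrt{\ln n}}\le DSD^k(u,v)\le3\|\rho\|.$$

**Proof.** Let $K=k+1$. From $\gamma=\theta\rho(I-P)+\rho/K$ we get $g_K=\theta\rho(I-P^K)+K^{-1}\sum_{t<K}\rho P^t$. This proves the upper bound.

Next, $\rho=\mathbb E\,g_J$, where $J\ge1$ is geometric with mean $K$. Splitting $g_J$ into blocks of at most $K$ terms gives $\|g_J\|\le(1+J/K)\max_{i\le K}\|g_i\|$. Take expectations and apply Theorem 1(b). ∎

### Countable Chains

**Proof of Theorems 2 and 3.** Assume (ii). If (1) has no solution in $\ell^1$, then $DSD^k\to\infty$ by Lemma 4. Otherwise Lemma 5 gives convergence and both formulas.

Symmetry and the triangle inequality pass to the limit. For the lower bound, suppose $DSD(u,v)<\infty$. For $b>0$ put $\psi=\min\{\operatorname{dist}(\cdot,v),b\}$. Then $\psi$ is bounded and $|(I-P)\psi|\le1$, so

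$$\psi(u)-\psi(v)=g(I-P)\psi\le\|g\|\le DSD(u,v).$$

Letting $b\to\infty$ gives $DSD(u,v)\ge\operatorname{dist}(u,v)$. In particular, distinct vertices are at positive distance.

Conversely, suppose a positive recurrent class has period $q\ge2$. Let $\mu$ be its stationary distribution conditioned on one cyclic subclass, and let $\nu=\mu P$. Then $g_K=\mu-\mu P^K$. Its norm is 0 when $q$ divides $K$ and 2 otherwise, so (i) fails. ∎

On a finite ergodic chain, $\eta(g)=0$ and $g(I-P+W)=\gamma$. Theorem 3 then reduces to the formula $DSD=\|\gamma(I-P+W)^{-1}\|$ of [1,5].

On infinite graphs the term $\eta(g)$ is needed. On the path $0,1,2,\dots$, take $u=0$ and $v=1$. Then $g=e_0$ has norm 1, but $DSD(0,1)=2$. The value $\infty$ also occurs. On $\mathbb Z$, a solution of $h(I-P)=e_0-e_1$ is nonzero and affine on each of $\{x\le0\}$ and $\{x\ge1\}$, so it is not summable.

For irreducible aperiodic recurrent chains, the formula reduces to a minimization over one real number.

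**Corollary 2.** Let $P$ be irreducible, aperiodic and recurrent, and let $u\ne v$. Let $a_x(y)$ be the expected number of visits to $y$, starting from $x$ and counting time 0, strictly before the first time $t\ge1$ with $X_t=v$. Then

$$DSD(u,v)=2\inf_{c\in\mathbb R}\max\big\{\|(a_u-ca_v)^+\|,\ \|(a_u-ca_v)^-\|\big\}.$$

**Proof.** Let $\tilde P$ be $P$ with column $v$ set to zero, so that $a_x=\sum_te_x\tilde P^t$. These vectors have finite entries. Recurrence gives $a_u-a_uP=e_u-e_v$ and $a_v=a_vP$. So each summable vector $a_u-ca_v$ solves (1).

Conversely, a solution $h\in\ell^1$ satisfies $h=h\tilde P+e_u+h(v)e_v$. Recurrence and dominated convergence give $\|h\tilde P^t\|\to0$. Iterating yields $h=a_u+h(v)a_v$.

Orey's theorem [15] states that for such a chain $\|aP^k\|\to0$ whenever $a\in\ell^1$ has sum zero. Hence $\eta(h)=|\sum_xh(x)|$, and so $\|h\|+\eta(h)=2\max\{\|h^+\|,\|h^-\|\}$. Now apply Theorem 3. ∎

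## Discussion

Theorem 1 replaces the nonvanishing statements of [1,5], on connected simple graphs with $n\ge3$, by bounds that hold uniformly in the walk length. The largest factor by which a longer walk can shrink DSD on such a graph is $\Theta(\sqrt{\log n})$. No mixing or laziness assumption is needed. Lemma 3 gives a version for weighted undirected networks, and the directed cycle shows that it fails without reversibility. The constants are not optimized and the extremal graphs are very large, so the result describes the worst case rather than typical interaction networks.

Theorems 2 and 3 answer the question raised in [5] for all countable chains. They depend on the $L_1$ norm, although on finite chains any $L_q$ norm gives convergence [3,5]. To see this, let a chain move to a uniform point of the next layer, with first layers $\{u\}$ and $\{v\}$ and later layers of sizes $2,1,2,1,\dots$. Every state is transient, and $g_K=e_u-e_uP^K$. For $1<q<\infty$, the quantity $\|g_K\|_q^q$ alternates between $2$ and $1+2^{1-q}$. So Theorem 2 fails for each of these norms.

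## References

1. Cao M, Zhang H, Park J, Daniels NM, Crovella ME, Cowen LJ, Hescott B (2013) Going the distance for protein function prediction: a new distance metric for protein interaction networks. PLoS ONE 8: e76339.
2. Cao M, et al. (2014) New directions for diffusion-based network prediction of protein function: incorporating pathways with confidence. Bioinformatics 30: i219–i227.
3. Boehnlein E, Chin P, Sinha A, Lu L (2014) Computing diffusion state distance using Green's function and heat kernel on graphs. Lecture Notes in Computer Science 8882: 79–95.
4. Cowen L, Devkota K, Hu X, Murphy JM, Wu K (2020) Diffusion state distances: multitemporal analysis, fast algorithms, and applications to biological networks. arXiv:2003.03616.
5. Madras N (2015) A note on diffusion state distance. arXiv:1502.07315.
6. Pitman JW (1974) Uniform rates of convergence for Markov chain transition probabilities. Z Wahrsch Verw Gebiete 29: 193–227.
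7. Liskevich VA, Perelmuter MA (1995) Analyticity of submarkovian semigroups. Proc Amer Math Soc 123: 1097–1104.
8. Lyons TJ, Zheng W (1988) A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque 157–158: 249–271.
9. Miclo L (1997) Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. Séminaire de Probabilités XXXI: 136–167.
10. Ditzian Z, Ivanov KG (1993) Strong converse inequalities. J Anal Math 61: 61–111.
11. Chung KL (1967) Markov Chains with Stationary Transition Probabilities, 2nd edition. Springer.
12. Brezis H, Lieb E (1983) A relation between pointwise convergence of functions and convergence of functionals. Proc Amer Math Soc 88: 486–490.
13. Leonov VP (1961) On the dispersion of time-dependent means of a stationary stochastic process. Theory Probab Appl 6: 87–93.
14. Lin M, Sine R (1983) Ergodic theory and the functional equation $(I-T)x=y$. J Operator Theory 10: 153–166.
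15. Orey S (1962) An ergodic theorem for Markov chains. Z Wahrsch Verw Gebiete 1: 174–176.
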